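# Admissibility Guarantees Fixed-Time Differentiation for Almost All Gains, but Not for All

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predefined-time differentiators of Seeber, Haimovich, Horn, Fridman and De Battista are considered. Each admissible generating function $\Phi$ is known to give fixed-time convergence if the gains satisfy $k_1^2\ge 8k_2$ and the signal's second derivative stays below an explicit margin. It is shown that, for each admissible $\Phi$, this conclusion extends to almost every pair of gains. It need not extend to every pair. The exceptional values of the logarithmic decrement form a null set that is either empty or residual, and that can have Hausdorff dimension one. For one explicit admissible $\Phi$, this set is determined exactly by a continued fraction condition: rational gains fail precisely when $8k_2-k_1^2$ is the square of a positive rational number. No exceptional gains exist if $\int_0^\infty (x\Phi(x))^{-1/2}\,\mathrm dx$ is finite. If it is infinite, any underdamped pair of gains becomes exceptional after an arbitrarily small relative change of $\Phi$ that preserves admissibility.

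## 1 Introduction

The robust exact differentiator of Levant (1998) recovers the derivative of a signal with bounded second derivative in finite time. Its fixed-time variants, beginning with Cruz-Zavala et al. (2011), bound this time independently of the initial error. Such a bound tells the designer when the estimate may be used for feedback.

Seeber et al. (2021), building on Haimovich and De Battista (2019) and Seeber et al. (2018), parameterized a class of these differentiators by a differentiator generating function (DGF) $\Phi$ and three gains. They introduced admissibility conditions on $\Phi$, chiefly integrability of $1/\Phi$. They then bounded the global convergence time for every admissible DGF, provided that $k_1^2\ge 8k_2$. This restriction excludes oscillating errors. In particular, it excludes the customary super-twisting gains $k_1=1.5\sqrt L$, $k_2=1.1L$.

For injection terms made of powers, Lyapunov functions also cover oscillating errors (Cruz-Zavala et al., 2011), and Moreno (2022) extended such designs to arbitrary order. Integral conditions of Osgood type appear in recent work on fixed-time stability (Garg, 2026; Abdel Aal et al., 2026). The optimal differentiators of Seeber and Haimovich (2023, 2026) have a different structure. Whether admissibility suffices for $k_1^2<8k_2$ appears to have remained open.

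The present paper determines how far the restriction can be lifted. For every admissible DGF, it can be dropped for almost all gains. For every individual underdamped pair of gains, on the other hand, some admissible DGF fails. Fixed-time convergence can even depend on number-theoretic properties of the gains: one explicit differentiator has it for $(k_1,k_2)=(2,\,1.01)$ and small $L$, but lacks it for $(2,\,1)$. An exact growth threshold that rules out this behavior is also obtained, and the DGFs used in the examples of Seeber et al. (2021) satisfy it.

The mechanism is a resonance. An oscillation can linger at a turning point where the restoring force is weak, an effect known in the undamped setting from Dumont et al. (2007). Here, the values of $|\Phi|$ at successive turning points form a geometric progression, which may meet weak spots on infinitely many scales. The initial state selects the worst offset of this progression. The problem is therefore related to the concentration of dilated sets modulo one (Konyagin et al., 2000) and to the maximum load of linear hashing. A second-moment estimate just fails to give the result for almost all gains. The required improvement is obtained by adapting a counting argument of Knudsen (2017).

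Section 2 recalls the differentiator and poses the problem. Section 3 states the main results, and Section 4 gives examples. Section 5 reduces the convergence time to a singular integral, from which Section 6 derives the theorems. Section 7 concludes, and Section 8 contains the proofs of the lemmas.

**Notation:** $a_+=\max\{a,0\}$. The remainder of $t$ modulo $h$ is $\langle t\rangle_h\in[0,h)$, and $\|t\|_{\mathbb Z}$ is the distance from $t$ to $\mathbb Z$. The standard basis of $\mathbb R^2$ is $e_1,e_2$. The relation $a\lesssim b$ means $a\le Kb$, with $K$ depending only on $\Phi$, the gains and $L$. A *gauge* is a continuous increasing function $g$ with $g(0)=0$ such that $g(r)/r$ is nonincreasing and tends to infinity as $r\to0$. Its Hausdorff measure is $\mathcal H^g$.

## 2 Problem Statement

### 2.1 Differentiator Structure

**Definition 1** (Seeber et al., 2021). An *admissible DGF* is an odd continuous function $\Phi:\mathbb R\to\mathbb R$ with the following properties. On $\mathbb R\setminus\{0\}$ it is of class $C^2$ with $\Phi'>0$. As $x\to0$, one has $\Phi'(x)\to\infty$ and $|2\Phi'(x)^3/\Phi''(x)|\to1$. Finally, the constants

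$$
B=\int_0^\infty\frac{\mathrm dx}{\Phi(x)},\qquad C=\sup_{x>0}\frac1{\Phi'(x)},\qquad D=\sup_{x>0}\frac{|\Phi''(x)|}{2\Phi'(x)^3}
$$

are finite.

Such a function is a bijection of $\mathbb R$, and its inverse is denoted by $\Psi$. Let $k=(k_1,k_2,k_3)\in\mathbb R_{>0}^3$ and $\nu(x)=k_3^{-1}\Phi(k_3^2x)$. For a noise-free signal $f$ with $|\ddot f|\le L$, the differentiator is

$$
\dot y_1=k_1\nu(f-y_1)+y_2,\qquad \dot y_2=2k_2\,\nu(f-y_1)\,\nu'(f-y_1).
$$

The errors $x_1=f-y_1$ and $x_2=\dot f-y_2$ satisfy, in the sense of Filippov,

$$
\dot x_1=-k_1\nu(x_1)+x_2,\qquad \dot x_2=-2k_2\,\nu(x_1)\nu'(x_1)+\ddot f. \tag{1}
$$

### 2.2 Convergence Time

Let $T_L(x)$ be the supremum, over $|\ddot f|\le L$, of the time after which solutions of (1) starting at $x$ remain zero. The *global convergence time* is $\hat T(\Phi,k,L)=\sup_xT_L(x)$. Fixed-time convergence means that it is finite.

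The gains are called *underdamped* if $k_1^2<8k_2$. Their *decrement* is then

$$
h=\frac{\pi k_1}{\sqrt{8k_2-k_1^2}}. \tag{2}
$$

Set $\overline L=(k_2/D)\tanh(h/2)$ for underdamped gains and $\overline L=k_2/D$ otherwise. The following known facts will be used.

**Proposition 2.1** (Seeber et al., 2021, Lemma 6.2 and Propositions 6.4, 6.6, 4.7). *Let $\Phi$ be an admissible DGF and $k\in\mathbb R^3_{>0}$.*

*(a) The function $T_0$ is locally bounded and is given by*

$$
T_0(x)=\frac1{2k_3}\int_0^\infty\Psi'(e_1^{\mathrm T}\mathrm e^{A\tau}z)\,\mathrm d\tau,\qquad A=\begin{bmatrix}-k_1/2&1/2\\-k_2&0\end{bmatrix},\quad z=\begin{bmatrix}\Phi(k_3^2x_1)\\k_3x_2\end{bmatrix}.
$$

*(b) If $L<\overline L$, then $T_L\le T_0/(1-L/\overline L)$.*

*(c) If $k_1^2\ge8k_2$, then $\hat T(\Phi,k,0)<\infty$.*

In the arXiv version, the proof of (c) omits a factor of four when evaluating an inflection time. This affects the explicit bound given there but not its finiteness, which is all that is used here.

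**Problem 1.** Determine to what extent Proposition 2.1(c) remains true for underdamped gains.

## 3 Limits of the Design Procedure

For underdamped gains, Lemma 5.2 below shows that

$$
\hat T(\Phi,k,0)=\frac{2R(h)}{k_1k_3}, \tag{3}
$$

where $R(h)\in(0,\infty]$ depends only on $\Phi$ and $h$. The *exceptional set* of $\Phi$ is

$$
\mathcal E(\Phi)=\{h>0:R(h)=\infty\}.
$$

### 3.1 Almost All Gains

The main positive result is proven in Section 6.1.

**Theorem 3.1** (Almost All Gains). *Let $\Phi$ be an admissible DGF. Then $R(h)\ge B$ for all $h>0$, and for every $h_0>0$,*

$$
\left(\int_{h_0}^{2h_0}\Big(\frac{R(h)}B-1\Big)^2\frac{\mathrm dh}h\right)^{1/2}\le 55\sqrt{h_0}+8h_0\sqrt{\frac CB}. \tag{4}
$$

*In particular, $\mathcal E(\Phi)$ is a Lebesgue null set. For almost every $(k_1,k_2)\in\mathbb R^2_{>0}$, one has $\hat T(\Phi,k,L)<\infty$ for all $k_3>0$ and all $L<\overline L$.*

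**Remark 3.2.** Inequality (4) gives a randomized tuning rule that uses only $B$, $C$ and $D$. Draw $\ln h$ uniformly from $[\ln h_0,\ln 2h_0]$. Let $\eta$ be the right-hand side of (4), let $\delta\in(0,1)$, and choose

$$
k_2>LD\coth\frac h2,\qquad k_1=h\sqrt{\frac{8k_2}{\pi^2+h^2}},\qquad k_3=\frac{2B\,(1+\eta/\sqrt{\delta\ln2})}{k_1T\,(1-L/\overline L)}.
$$

By Chebyshev's inequality, $\hat T(\Phi,k,L)\le T$ with probability at least $1-\delta$.

The same exceptional set governs Lipschitz constants beyond $\overline L$, as shown in Section 5.2.

**Proposition 3.3** (Arbitrary Lipschitz Constant). *Let $\Phi$ be admissible, let the gains be underdamped, and let $L\ge0$. Then $\hat T(\Phi,k,L)<\infty$ if and only if $h\notin\mathcal E(\Phi)$ and $T_L$ is bounded on bounded sets.*

### 3.2 Size of the Exceptional Set

The next theorem shows that Lebesgue measure in Theorem 3.1 cannot be replaced by any of the finer measures $\mathcal H^g$. It is proven in Section 6.2.

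**Theorem 3.4** (Exceptional Set).

*(a) For every admissible $\Phi$, the set $\mathcal E(\Phi)$ is a $G_\delta$ set that is invariant under multiplication by positive rational numbers. Hence it is either empty or residual in $\mathbb R_{>0}$.*

*(b) Let $\Phi_0$ be admissible, $Z\subset\mathbb R_{>0}$ countable, $g$ a gauge, and $\varepsilon,X>0$. There is an admissible $\Phi$ that equals $\Phi_0$ on $[-X,X]$, whose constants $B,C,D$ differ from those of $\Phi_0$ by at most $\varepsilon$, and for which*

$$
Z\subset\mathcal E(\Phi),\qquad \mathcal H^g(\mathcal E(\Phi)\cap I)=\infty
$$

*for every nonempty open interval $I\subset\mathbb R_{>0}$.*

**Remark 3.5.** A gauge equal to $r\ln(1/r)$ near zero gives Hausdorff dimension one. Taking for $Z$ the decrements of all rational underdamped gains gives a DGF for which, among rational gains, $k_1^2\ge8k_2$ is also necessary for fixed-time convergence. In particular, no deterministic tuning rule based only on upper bounds for $B,C,D$ can prescribe underdamped gains and be valid for the whole admissible class.

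### 3.3 Exact Growth Threshold

Define

$$
G(\Phi)=\int_0^\infty\frac{\mathrm dx}{\sqrt{x\,\Phi(x)}}.
$$

The following two results are proven in Section 6.3.

**Theorem 3.6** (Growth Threshold).

*(a) If $\Phi$ is admissible and $G(\Phi)<\infty$, then $\mathcal E(\Phi)$ is empty, and $R(h)\le B+\mathrm e^h\sqrt C\,G(\Phi)$ for all $h>0$.*

*(b) Let $\Phi_0$ be admissible with $G(\Phi_0)=\infty$, and let $h,\varepsilon,X>0$. There is an admissible $\Phi$ with $h\in\mathcal E(\Phi)$ that equals $\Phi_0$ on $[-X,X]$ and satisfies $\mathrm e^{-\varepsilon}\le\Phi(x)/\Phi_0(x)\le\mathrm e^\varepsilon$ for all $x\ne0$.*

Thus, at any given underdamped gains with $L<\overline L$, finiteness of $G$ is necessary and sufficient for fixed-time convergence to hold under all small admissible relative changes of $\Phi$. No closeness of the derivatives is imposed here. For $\Phi(x)\sim x\ln^px$ at infinity, $B$ is finite exactly for $p>1$, whereas $G$ is finite exactly for $p>2$.

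A shape condition gives a simpler bound.

**Proposition 3.7.** *Let $\Phi$ be admissible. Suppose that, for some $x_*>0$, $\Phi'$ is nonincreasing on $(0,x_*]$ and nondecreasing on $[x_*,\infty)$. Then $B\le R(h)\le B+hC$ for all $h>0$.*

## 4 Design Examples

### 4.1 Uniform Robust Exact Differentiator

The DGF with $\Phi(x)=x^{1/2}+x^{3/2}$ for $x\ge0$ has $B=\pi$ and $C=1/\sqrt3$, and Proposition 3.7 applies to it. For all underdamped gains, therefore,

$$
\frac{2\pi}{k_1k_3}\le\hat T(\Phi,k,0)\le\frac{2\pi}{k_1k_3}\left(1+\frac{k_1}{\sqrt{3(8k_2-k_1^2)}}\right).
$$

For the customary ratio $k_1^2/k_2=1.5^2/1.1$, the two sides differ by a factor of less than $1.34$.

### 4.2 A Differentiator with Small Divisors

Let $\Phi_*$ be the odd function whose inverse is given, for $z\ge0$, by

$$
\Psi_*(z)=\int_0^z\frac{\mathrm d\xi}{\dfrac1{2\xi}+1+(\ln\xi)_+^3\,\sin^2(\ln\xi)}. \tag{5}
$$

Its exceptional set is computed in Section 6.4.

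**Theorem 4.1** (Small Divisors). *The function $\Phi_*$ is an admissible DGF with $C=D=1$. For underdamped gains, put*

$$
\alpha=\frac\pi h=\frac{\sqrt{8k_2-k_1^2}}{k_1}.
$$

*Then $h\notin\mathcal E(\Phi_*)$ if and only if $\alpha$ is irrational and the denominators $q_0,q_1,\dots$ of its continued fraction convergents satisfy*

$$
\sum_{m\ge0}\Big(\frac{q_{m+1}}{q_m^9}\Big)^{1/10}<\infty. \tag{6}
$$

For rational underdamped gains, $\alpha$ is either rational or a quadratic irrational. In the second case $q_{m+1}/q_m$ is bounded, so (6) holds. Together with Proposition 2.1, this gives the following.

**Corollary 4.2.** *Let $k_1,k_2>0$ be rational, $k_3>0$ and $L<\overline L$. The differentiator generated by $\Phi_*$ converges in fixed time if and only if $8k_2-k_1^2$ is not the square of a positive rational number.*

## 5 Convergence Time Function

The *profile* of an admissible DGF is defined as $\psi(s)=\Psi'(\mathrm e^s)$, $s\in\mathbb R$. The lemmas in this section and the next are proven in Section 8.

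**Lemma 5.1.** *A function $\psi$ is the profile of an admissible DGF if and only if it has the following properties:*

- *it is positive, of class $C^1$, bounded and integrable;*
- *$\mathrm e^{-s}\psi'(s)$ is bounded and tends to $2$ as $s\to-\infty$;*
- *$\int_{\mathbb R}\mathrm e^s\psi(s)\,\mathrm ds=\infty$.*

*In that case, $B=\int\psi$, $C=\sup\psi$, $2D=\sup\mathrm e^{-s}|\psi'(s)|$, and $\psi(s)\le2D\mathrm e^s$.*

### 5.1 Unperturbed Case

Define

$$
S(h)=\sup_{\theta\in\mathbb R}\int_{\mathbb R}\frac{\psi(s)}{\sqrt{\langle\theta-s\rangle_h}}\,\mathrm ds. \tag{7}
$$

The singularities $\theta+h\mathbb Z$ correspond to the logarithmic amplitudes of the turning points of a trajectory.

**Lemma 5.2.** *Let $\Phi$ be admissible. Then (3) holds with the lower semicontinuous function*

$$
R(h)=\sup_{\theta\in\mathbb R}\frac h\pi\int_{\mathbb R}\psi\Big(\theta-\frac{hu}\pi+\ln|\sin u|\Big)\mathrm du. \tag{8}
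$$

*For each $h>0$, there is $c_h>0$ such that*

$$
\max\{B,\,c_hS(h)\}\le R(h)\le B+\frac h2S(h). \tag{9}
$$

*Moreover, $R(h)\le\sup_\theta h\sum_{j\in\mathbb Z}\psi(\theta+jh)$.*

Hence $\mathcal E(\Phi)=\{h:S(h)=\infty\}$. All counterexamples below use one consequence of (7). Suppose that $\psi\ge a$ on disjoint intervals of lengths $\beta_j$ whose right endpoints lie in a single set $\theta+h\mathbb Z$. Then

$$
S(h)\ge 2a\sum_j\sqrt{\beta_j}. \tag{10}
$$

### 5.2 Perturbed Case

**PROOF of Proposition 3.3.** Necessity follows from $T_0\le T_L\le\hat T(\Phi,k,L)$. For sufficiency, assume $k_3=1$, replacing $\Phi$ by the admissible DGF $\nu$ if needed. Let $z=(\Phi(x_1),x_2)$. It is enough to find $r>0$ and a uniform bound on the length of any interval $[0,t_1]$ on which a solution satisfies $\|z\|\ge r$.

On such an interval, $x_1$ is of class $C^1$ and its zeros are simple. Hence $\tau(t)=\int_0^t2\Phi'(x_1)\,\mathrm dt$ is finite and strictly increasing. With $\tau_1=\tau(t_1)$,

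$$
\frac{\mathrm dz}{\mathrm d\tau}=Az+\tfrac12\ddot f\,\Psi'(z_1)e_2,\qquad t_1=\tfrac12\int_0^{\tau_1}\Psi'(z_1)\,\mathrm d\tau.
$$

The forcing term is bounded by $LC/2$, and $A$ is Hurwitz. Thus $z=\mathrm e^{A\tau}z(0)+\zeta$ with $\|\zeta\|,\|\zeta'\|\lesssim1$. Since $2\zeta_1'=-k_1\zeta_1+\zeta_2$, also $|\zeta_1''|\lesssim1$.

Let $w(\tau)=e_1^{\mathrm T}\mathrm e^{A\tau}z(0)$, and split $[0,\tau_1]$ at the zeros of $w$. Each piece lies in a half-wave of $w$, on which $|w|$ attains its maximum $a$ at a single time $\tau_*$. All half-waves are shifted multiples of one function, so that

$$
|w'|\gtrsim a|\tau-\tau_*|,\qquad |w''|\lesssim a,\qquad \|\mathrm e^{A\tau}z(0)\|\lesssim a.
$$

The amplitudes $a$ form a geometric progression with ratio $\mathrm e^{-h}$. By the last inequality, all of them exceed any prescribed constant if $r$ is large enough.

On each piece, consider the integral of $\Psi'(w+\zeta_1)-\Psi'(w)$. The part with $|\tau-\tau_*|\le a^{-1/2}$ contributes at most $2Ca^{-1/2}$. On the remaining one or two intervals, and for large $r$, the functions $w_\lambda=w+\lambda\zeta_1$ with $\lambda\in[0,1]$ satisfy $|w_\lambda'|\gtrsim a|\tau-\tau_*|$ and $|w_\lambda''|\lesssim a$. Since $\Psi'$ is Lipschitz, the contribution of these intervals equals

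$$
\int_0^1\!\!\int\frac{\zeta_1}{w_\lambda'}\,\frac{\mathrm d}{\mathrm d\tau}\Psi'(w_\lambda)\,\mathrm d\tau\,\mathrm d\lambda .
$$

Here $|\zeta_1/w'_\lambda|\lesssim a^{-1/2}$ and $|(\zeta_1/w_\lambda')'|\lesssim a^{-1}|\tau-\tau_*|^{-2}$. Integration by parts, with $0\le\Psi'\le C$, bounds this contribution by a constant times $a^{-1/2}$.

Summing over the geometric progression gives $t_1\le\hat T(\Phi,k,0)+K$, with $K$ independent of the solution. ∎

## 6 Global Convergence Time

### 6.1 Upper Bound for Almost All Gains

Let $\mu$ be the measure $\psi(s)\,\mathrm ds$, and define its concentration modulo $h$ by

$$
M(h,d)=\sup_{\theta\in\mathbb R}\mu\big((\theta-d,\theta]+h\mathbb Z\big).
$$

As a supremum of continuous functions of $h$, this is measurable in $h$. The following lemma is a version for measures of the counting argument in Knudsen (2017, Lemma 1 and Theorem 1).

**Lemma 6.1.** *Let $Q\ge1$ be an integer, $\mathcal P_Q$ the set of primes in $(Q,2Q]$, and $0<8Qd\le h_0$. Then*

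$$
\int_{h_0}^\infty\big(M(h,d)-2QCd\big)_+^2\,\frac{\mathrm dh}h\le\frac{8B^2d}{h_0\,|\mathcal P_Q|}. \tag{11}
$$

With $Q=1$, this is a plain second-moment bound of order $\sqrt d$ for $M$. That order exactly cancels the singularity in (7), so summing over scales would diverge. The factor $1/|\mathcal P_Q|$ makes the sum converge.

**PROOF of Theorem 3.1.** The lower bound is contained in (9). For $n\ge0$, put

$$
d_n=8^{-n-1}\min\{h_0,B/C\},\qquad F_n(h)=d_n^{-1/2}\big(M(h,d_n)-2^{n+1}Cd_n\big)_+ .
$$

Since $d_{n+1}^{-1/2}-d_n^{-1/2}\le2d_n^{-1/2}$, every $r>0$ satisfies

$$
r^{-1/2}\le d_0^{-1/2}+2\sum_{n\ge0}d_n^{-1/2}\,\mathbf 1_{\{r<d_n\}}.
$$

Inserting this into (7) yields

$$
\begin{aligned}
S(h)&\le \frac B{\sqrt{d_0}}+4C\sqrt{d_0}\sum_{n\ge0}2^{-n/2}+2\sum_{n\ge0}F_n(h)\\
&\le\frac{\sqrt8\,B}{\sqrt{h_0}}+8\sqrt{BC}+2\sum_{n\ge0}F_n(h).
\end{aligned} \tag{12}
$$

Let $\|\cdot\|_2$ be the norm of $L^2([h_0,2h_0],\mathrm dh/h)$. The total measure of this space is $\ln2<1$. Lemma 6.1 with $Q=2^n$ gives

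$$
\|F_n\|_2\le\sqrt8\,B\,h_0^{-1/2}\,|\mathcal P_{2^n}|^{-1/2}.
$$

The Chebyshev-type inequality of Finsler (1945) states that $|\mathcal P_Q|\ge Q/(3\ln2Q)$ for integers $Q>1$, and it also holds for $Q=1$. By the Cauchy–Schwarz inequality,

$$
\sum_{n\ge0}|\mathcal P_{2^n}|^{-1/2}\le\sqrt{3\ln2}\sum_{n\ge0}\sqrt{n+1}\,2^{-n/2}\le\frac{\sqrt{3\ln2}}{(1-2^{-1/2})^{3/2}}<9.1 .
$$

Thus (12) gives $\|S\|_2\le55B/\sqrt{h_0}+8\sqrt{BC}$. On $[h_0,2h_0]$, (9) gives $0\le R-B\le h_0S$, and (4) follows.

For fixed $k_2$, formula (2) is a diffeomorphism from $(0,\sqrt{8k_2})$ onto $\mathbb R_{>0}$. The last assertion therefore follows from Fubini's theorem and Proposition 2.1(b),(c). ∎

### 6.2 Exceptional Gains

From now on, $\chi:\mathbb R\to[0,1]$ is a fixed even $C^1$ function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

The mass transference principle of Beresnevich and Velani (2006, Theorem 2) is used in the following form. Let $g$ be a gauge, and consider a sequence of intervals whose radii $r_i$ tend to zero. Suppose that almost every real number lies in infinitely many of the concentric intervals of radii $g(r_i)$. Then the set of points lying in infinitely many of the original intervals has infinite $\mathcal H^g$ measure in every nonempty open interval.

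**PROOF of Theorem 3.4.** (a) Since $R$ is lower semicontinuous, $\mathcal E(\Phi)=\bigcap_n\{R>n\}$ is a $G_\delta$ set. Let $n$ be a positive integer. For every $t$, one has $\langle t\rangle_h\le\langle t\rangle_{nh}$, and $\langle t\rangle_h=\langle t-ih\rangle_{nh}$ for some $i\in\{0,\dots,n-1\}$. Hence

$$
S(nh)\le S(h)\le nS(nh).
$$

This proves the invariance. A nonempty invariant set is dense, and a dense $G_\delta$ set is residual.

(b) Assume without loss of generality that $Z\neq\emptyset$. Let $h_1,h_2,\dots$ list each element of $Z$ infinitely often. Choose $\ell_n\in h_n\mathbb N$ successively, so large that, with $r_n=64^{-n}/\ell_n$,

$$
\mathrm e^{\ell_n-1}\ge\max\{8^n,\Phi_0(X)\},\qquad \ell_{n+1}\ge4^n\ell_n+1,\qquad g(r_n)\ge\frac1{\ell_n}.
$$

The last condition reads $g(r_n)/r_n\ge64^n$, and can thus be met. With $\psi_0$ the profile of $\Phi_0$ and $a>0$, define

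$$
\psi(s)=\psi_0(s)+a\sum_{n\ge1}\sum_{i=1}^{4^n}\chi\big(8^n(s-i\ell_n)\big).
$$

The added bumps have disjoint supports, which form a locally finite family to the right of $\ln\Phi_0(X)$. The added term is at most $a$, its integral is at most $4a$, and its derivative is at most $a\,\mathrm e^s\max|\chi'|$ in modulus. By Lemma 5.1, $\psi$ is the profile of an admissible $\Phi$ that equals $\Phi_0$ on $[-X,X]$. For small $a$, its constants are within $\varepsilon$ of those of $\Phi_0$.

Suppose that

$$
\operatorname{dist}(\ell_n,h\mathbb Z)\le\tfrac12\,32^{-n}. \tag{13}
$$

Then each $i\ell_n$ with $i\le4^n$ lies within $\frac128^{-n}$ of a point of $h\mathbb Z$. Moreover, $\psi\ge a$ on the interval of length $\frac128^{-n}$ ending at that point. By (10), $S(h)\ge a\,2^{n/2}$. Hence $h\in\mathcal E(\Phi)$ whenever (13) holds for infinitely many $n$. This is the case for every $h\in Z$.

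Now consider the intervals with centers $j/\ell_n$ and radii $r_n$, where $n\ge1$, $j\in\mathbb Z$ and $|j|\le n\ell_n$. If $1/h$ lies in one of them, then $|\ell_n-jh|\le h\,64^{-n}$, which implies (13) for large $n$. The concentric intervals of radius $g(r_n)$ cover $[-n,n]$ for each $n$. By the mass transference principle, $\{1/h:h\in\mathcal E(\Phi)\}$ has infinite $\mathcal H^g$ measure in every open subinterval of $\mathbb R_{>0}$.

Inversion is locally bi-Lipschitz, and $g(Kr)\le Kg(r)$ for $K\ge1$. The same property therefore holds for $\mathcal E(\Phi)$. ∎

### 6.3 Growth Threshold

**Lemma 6.2.** *Let $\Phi$ be admissible, $\theta\in\mathbb R$, $h>0$, $s_j=\theta+jh$ and $b_j=\int_{s_{j-1}}^{s_j}\psi$. With a constant $K_h$ depending only on $h$,*

$$
h\,\mathrm e^{-h}\sum_{j\in\mathbb Z}\sqrt{b_j}\le G(\Phi)\le K_h\sum_{j\in\mathbb Z}\sqrt{b_j}.
$$

**PROOF of Theorem 3.6.** (a) Since $\psi\le C$ and $r^{-1/2}$ is decreasing,

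$$
\int_0^h\psi(s_j-r)\,r^{-1/2}\,\mathrm dr\le C\int_0^{b_j/C}r^{-1/2}\,\mathrm dr=2\sqrt{Cb_j}.
$$

Summing over $j$ and using Lemma 6.2 gives $S(h)\le2\mathrm e^h\sqrt C\,G(\Phi)/h$. The claim follows from (9).

(b) By Theorem 3.4(a), $h$ may be replaced by $h/n$. Thus assume $h\le\min\{\varepsilon,1\}$. The construction concentrates part of the mass of the profile $\psi_0$ of $\Phi_0$ near a progression with difference $h$.

Apply Lemma 6.2 to $\Phi_0$ with spacing $h/2$. The series diverges on the even cells or on the odd cells. Let $c_j=c_0+jh$ be the midpoints of a family on which it diverges, and define

$$
I_j=[c_j-\tfrac h2,c_j+\tfrac h2],\qquad\chi_j(s)=\chi\Big(\frac{4(s-c_j)}h\Big),\qquad\beta_j=\int\psi_0(s)\chi_j(s)\,\mathrm e^{s-c_j}\,\mathrm ds .
$$

The function $\chi_j$ is supported in $I_j$ and equals one on the cell centered at $c_j$. Hence $\sum\beta_j<\infty$ and $\sum\sqrt{\beta_j}=\infty$. Since $\psi_0(s)$ is bounded by a multiple of $\mathrm e^s$, the divergence comes from $j\to+\infty$.

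Choose $j_0$ so that $c_{j_0}-h>\max\{0,\ln\Phi_0(X)\}$ and $\beta_j\le h/4$ for all $j\ge j_0$. Let

$$
\mathcal J=\{j\ge j_0:\beta_j\ge\mathrm e^{-c_j}\}.
$$

The discarded terms with $j\ge j_0$ are dominated by a geometric series, so $\sum_{j\in\mathcal J}\sqrt{\beta_j}=\infty$. Set

$$
\psi(s)=\psi_0(s)+\sum_{j\in\mathcal J}\Big[a_j\,\chi\Big(\frac{s-c_j}{\beta_j}\Big)-\frac12\psi_0(s)\chi_j(s)\Big],\qquad a_j=\frac1{2\int\chi(t)\,\mathrm e^{\beta_jt}\,\mathrm dt}.
$$

The integral in $a_j$ lies between $2$ and $4\cosh\frac12<5$, so $\frac1{10}\le a_j\le\frac14$. The $j$th bracket is supported in $I_j$, and its integral against $\mathrm e^s$ is zero.

It follows that $\frac12\psi_0\le\psi\le\psi_0+\frac14$ and that $\psi$ is integrable. Furthermore, $\mathrm e^{-s}\psi'(s)$ is bounded, because $1/\beta_j\le\mathrm e^{c_j}$ on $\mathcal J$. By Lemma 5.1, $\psi$ is the profile of an admissible $\Phi$, and $\Phi=\Phi_0$ on $[-X,X]$.

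Since the brackets integrate to zero against $\mathrm e^s$, the inverses of $\Phi$ and $\Phi_0$ agree at $\mathrm e^s$ for every endpoint $s$ of every $I_j$. Thus, for each $x>0$, the numbers $\ln\Phi(x)$ and $\ln\Phi_0(x)$ lie in a common $I_j$, and they differ by at most $\varepsilon$.

Finally, $\psi\ge\frac1{10}$ on $[c_j-\beta_j,c_j]$ for $j\in\mathcal J$. Inequality (10) gives $S(h)=\infty$. ∎

**PROOF of Proposition 3.7.** The profile is first nondecreasing and then nonincreasing. Hence

$$
h\min\{\psi(s),\psi(s+h)\}\le\int_s^{s+h}\psi
$$

for all $s$. Summing the minima over $s\in\theta+h\mathbb Z$ counts every term of the sequence $\psi(\theta+jh)$ once, except for one largest term. Therefore $h\sum_j\psi(\theta+jh)\le B+hC$, and Lemma 5.2 gives the claim. ∎

### 6.4 Small Divisors

**PROOF of Theorem 4.1.** *Admissibility.* The profile belonging to (5) is

$$
\psi(s)=\frac1{1+\frac12\mathrm e^{-s}+V(s)},\qquad V(s)=s_+^3\sin^2s .
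$$

It is positive and of class $C^1$, with $\sup\psi=1$ and $\int\mathrm e^s\psi=\infty$. For $s\le0$, one has $\mathrm e^{-s}\psi'(s)=2/(1+2\mathrm e^s)^2$.

For $s>0$, one has $|V'|\le(3s^{1/2}+2s^{3/2})\sqrt V$ and $\psi\sqrt V\le\frac12$. Both $s^{1/2}\mathrm e^{-s}$ and $s^{3/2}\mathrm e^{-s}$ are below $\frac12$. Thus $\mathrm e^{-s}|\psi'(s)|\le\frac12+\frac54<2$.

Put $\epsilon_n=n^{-3/2}$. The inequality $|\sin t|\ge2|t|/\pi$ for $|t|\le\pi/2$ gives

$$
\psi(n\pi+t)\le\frac{\epsilon_n^2}{\epsilon_n^2+t^2},\qquad n\ge1,\quad|t|\le\frac\pi2 . \tag{14}
$$

The integral of the right-hand side is at most $\pi\epsilon_n$. Together with $\psi\le2\mathrm e^s$, this shows that $\psi$ is integrable. Lemma 5.1 gives admissibility with $C=D=1$.

*Continued fractions.* For irrational $\alpha$, the following facts are standard (Khinchin, 1964):

$$
q_0=1,\qquad q_{m+2}\ge2q_m,\qquad\|q_m\alpha\|_{\mathbb Z}\le\frac1{q_{m+1}},\qquad\|n\alpha\|_{\mathbb Z}\ge\frac1{2q_m}\quad(0<n<q_m).
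$$

Put $N_m=(q_mq_{m+1})^{2/5}$. The $m$th term of (6) is then $t_m=N_m^{1/4}/q_m$.

*Necessity.* Let $\mathcal N=\{n\ge1:\|n\alpha\|_{\mathbb Z}\le\epsilon_n\}$. For $n\in\mathcal N$, some point of $h\mathbb Z$ lies within $h\epsilon_n$ of $n\pi$. On the interval of length $\epsilon_n$ ending at that point, $V\lesssim1$ and hence $\psi\gtrsim1$. These intervals are disjoint for large $n$. By (10), $S(h)=\infty$ if

$$
\sum_{n\in\mathcal N}n^{-3/4}=\infty. \tag{15}
$$

For rational $\alpha$, the set $\mathcal N$ contains all multiples of the denominator, so (15) holds.

Let $\alpha$ be irrational with $\sum t_m=\infty$. The indices with $N_m<q_m$ have $t_m<q_m^{-3/4}$ and contribute a finite sum. For any other index, the interval $(N_m/2,N_m]$ contains at least $N_m/(4q_m)$ multiples $n$ of $q_m$. Each of them belongs to $\mathcal N$, because

$$
\|n\alpha\|_{\mathbb Z}\le\frac n{q_mq_{m+1}}=nN_m^{-5/2}\le n^{-3/2}.
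$$

These multiples contribute at least $t_m/4$ to (15). Since $N_{m+1}\ge2^{2/5}N_m$, each $n$ lies in at most three of the intervals. Thus (15) holds again.

*Sufficiency.* Let $\alpha$ be irrational, assume (6), and fix $\theta$. The range $s\le\pi/2$ contributes $\lesssim1$ to the integral in (7), since $\psi\le2\mathrm e^s$.

For $n\ge1$, put $r=\max\{\epsilon_n,\operatorname{dist}(\theta-n\pi,h\mathbb Z)\}$, and consider $s=n\pi+t$ with $|t|\le\pi/2$. By (14), the part where $\langle\theta-s\rangle_h\ge r/2$ contributes $\lesssim\epsilon_n/\sqrt r$. On the remaining part, $\epsilon_n^2+t^2\ge r^2/4$, and the integral of $\langle\theta-s\rangle_h^{-1/2}$ is $\lesssim\sqrt r$. That part contributes $\lesssim\epsilon_n^2r^{-3/2}\le\epsilon_n/\sqrt r$. It therefore suffices to bound

$$
\sum_{n\ge1}n^{-3/2}\min\big\{n^{3/4},\,\|\vartheta-n\alpha\|_{\mathbb Z}^{-1/2}\big\} \tag{16}
$$

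uniformly in $\vartheta=\theta/h$.

Suppose that at most $K$ points of $\mathbb R/\mathbb Z$ have mutual distances at least $\delta$. The $i$th closest to $\vartheta$ is then at distance at least $(i-1)\delta/2$ from it. After the closest point is omitted, the reciprocal square roots of the distances therefore sum to $\lesssim\sqrt{K/\delta}$.

Consider a block $N\le n<2N$, where $N$ is a power of two, and choose $m$ with $q_m\le N<q_{m+1}$. Split the block into at most $2N/q_m$ runs of at most $q_m$ consecutive integers. In each run, mark one $n$ that minimizes $\|\vartheta-n\alpha\|_{\mathbb Z}$.

Within a run, the points $n\alpha$ are $1/(2q_m)$-separated. The unmarked indices of the block thus contribute $\lesssim N^{-3/2}(N/q_m)\,q_m=N^{-1/2}$ to (16).

The marked indices can be bounded in two ways. The first entry of the minimum gives $\lesssim N^{1/4}/q_m$. Since the marked points are $1/(2q_{m+1})$-separated, they also contribute $\lesssim N^{-3/4}+N^{-1}\sqrt{q_{m+1}/q_m}$. The whole block is therefore

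$$
\lesssim N^{-1/2}+t_m\min\big\{(N/N_m)^{1/4},\,N_m/N\big\}.
$$

For each $m$, the sum of the last minimum over all powers of two is bounded by an absolute constant. Hence (16) is $\lesssim1+\sum_mt_m<\infty$. ∎

## 7 Conclusions and Outlook

The admissibility conditions of Seeber et al. (2021) were shown to guarantee fixed-time convergence for almost all gains, for Lipschitz constants below $\overline L$. The exceptional set cannot be removed: it can contain any prescribed underdamped pair of gains, and it is residual as soon as it is nonempty. Finiteness of $G(\Phi)$ is the exact growth condition that excludes it under small admissible relative changes of $\Phi$.

The constants in (4) were not optimized, and measurement noise was not considered. It remains open which rationally invariant null $G_\delta$ sets occur as exceptional sets, and whether a result for almost all gains holds for differentiators of higher order.

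## 8 Proofs

### 8.1 Proof of Lemma 5.1

For $x>0$ and $\mathrm e^s=\Phi(x)$, differentiation of the inverse function gives

$$
\psi(s)=\frac1{\Phi'(x)},\qquad\mathrm e^{-s}\psi'(s)=-\frac{\Phi''(x)}{\Phi'(x)^3},\qquad\psi(s)\,\mathrm ds=\frac{\mathrm dx}{\Phi(x)}. \tag{17}
$$

For an admissible DGF, these identities give the listed properties and constants. The limit of $\mathrm e^{-s}\psi'(s)$ is $+2$ rather than $-2$ because $\psi$ is positive and tends to zero at $-\infty$. Integrating $\psi'$ from $-\infty$ gives $\psi\le2D\mathrm e^s$.

Conversely, let $\psi$ have the listed properties. Then $\psi$ has a limit at $-\infty$, which is zero by integrability. The odd extension of $\Psi(z)=\int_{-\infty}^{\ln z}\mathrm e^s\psi(s)\,\mathrm ds$ is an increasing homeomorphism of $\mathbb R$. Away from zero, it is of class $C^2$ with positive derivative. By (17), its inverse satisfies Definition 1. ∎

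### 8.2 Proof of Lemma 5.2

The eigenvalues of $A$ are $-\sigma\pm\mathrm i\omega$, with $\sigma=k_1/4$ and $\sigma/\omega=h/\pi$. As $z$ ranges over $\mathbb R^2\setminus\{0\}$, the functions $e_1^{\mathrm T}\mathrm e^{A\tau}z$ are exactly

$$
\mathrm e^{\theta-hu/\pi}\sin u,\qquad u=\omega\tau+u_0,\qquad\theta,u_0\in\mathbb R .
$$

Insert this into Proposition 2.1(a), use that $\Psi'$ is even, and let $u_0\to-\infty$. This gives (3) and (8). By Fatou's lemma, $R$ is a supremum of lower semicontinuous functions and hence is lower semicontinuous.

On $(0,\pi)$, let $v(u)$ be $hu/\pi-\ln\sin u$ minus its minimum value. Then $v''=1/\sin^2u\ge1$, and integrating $(v'^2)'=2v'v''$ from the minimizer gives $v'^2\ge2v$. For $r>0$, let $u_\pm(r)$ be the two solutions of $v(u)=r$. The image of $\mathrm du/\pi$ under $v$ has the probability density

$$
\kappa(r)=\frac1\pi\Big(\frac1{|v'(u_-(r))|}+\frac1{|v'(u_+(r))|}\Big)\le\frac{\sqrt2}{\pi\sqrt r}\le\frac1{2\sqrt r}.
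$$

This density is positive, continuous and decreasing. Since the minimum of $v$ is nondegenerate, $\sqrt r\,\kappa(r)$ has a positive limit at zero. Hence $h\kappa(r)\ge c_h/\sqrt r$ on $(0,h)$ for some $c_h>0$.

Split the integral in (8) at the multiples of $\pi$, and shift $\theta$ by a constant. This gives $R(h)=\sup_\theta J(\theta)$, where

$$
J(\theta)=h\int_0^\infty\kappa(r)\sum_{j\in\mathbb Z}\psi(\theta-r-jh)\,\mathrm dr=\int_{\mathbb R}\psi(s)\;h\sum_{j\ge0}\kappa\big(\langle\theta-s\rangle_h+jh\big)\,\mathrm ds .
$$

The first expression proves the last assertion of the lemma. It also shows that the mean of $J$ over one period is $B$, so that $R(h)\ge B$.

In the second expression, the terms with $j\ge1$ contribute at most $B$, because $h\sum_{j\ge1}\kappa(r+jh)\le\int\kappa=1$. Applying the two bounds on $\kappa$ to the term $j=0$ proves (9). ∎

### 8.3 Proof of Lemma 6.1

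Fix $H\ge Qh_0$, and define

$$
\Delta(H)=\big\{(s,t)\in\mathbb R^2:\ \big||s-t|-jH\big|<d\text{ for some integer }j\ge1\big\}.
$$

For each $p\in\mathcal P_Q$, choose any $\theta_p\in\mathbb R$ and set

$$
U_{p,i}=(\theta_p-d,\theta_p]+\frac{iH}p+H\mathbb Z,\qquad i=0,\dots,p-1 .
$$

The assumptions give $d\le H/(8Q^2)$. For fixed $p$, these sets are therefore disjoint, and their union is $U_p=(\theta_p-d,\theta_p]+(H/p)\mathbb Z$.

*Overlaps.* Let $p\ne p'$. If $U_{p,i}$ meets $U_{p',i'}$, then

$$
\theta_p-\theta_{p'}+\frac{(ip'-i'p)H}{pp'}
$$

is at distance less than $d$ from $H\mathbb Z$. Different pairs $(i,i')$ give different residues $ip'-i'p$ modulo $pp'$, and $H/(pp')\ge2d$. Hence at most one pair $(i,i')$ gives an intersection.

Let $n_{p,i}$ be the number of sets $U_{p',i'}$ that meet $U_{p,i}$, counting $U_{p,i}$ itself. Then

$$
\sum_{i=0}^{p-1}n_{p,i}\le p+|\mathcal P_Q|-1\le3Q. \tag{18}
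$$

*Counting pairs.* The set $U_{p,i}$ consists of intervals of length $d$, each of $\mu$-measure at most $Cd$. Let $W_{p,i}$ be the set of pairs of points that lie in different intervals of $U_{p,i}$. Then $W_{p,i}\subset\Delta(H)$, and

$$
(\mu\times\mu)(W_{p,i})\ge\mu(U_{p,i})\big(\mu(U_{p,i})-Cd\big)_+\ge\big(\mu(U_{p,i})-Cd\big)_+^2 .
$$

If a pair lies in exactly $K$ of the sets $W_{p,i}$, then each of those sets has $n_{p,i}\ge K$. Thus $\sum_{p,i}\mathbf 1_{W_{p,i}}/n_{p,i}\le\mathbf 1_{\Delta(H)}$. The Cauchy–Schwarz inequality, (18) and $p\le2Q$ yield

$$
(\mu\times\mu)(\Delta(H))\ge\sum_{p}\sum_i\frac{(\mu(U_{p,i})-Cd)_+^2}{n_{p,i}}\ge\frac1{3Q}\sum_p\big(\mu(U_p)-2QCd\big)_+^2 .
$$

Taking the supremum over the numbers $\theta_p$ gives

$$
\sum_{p\in\mathcal P_Q}\big(M(H/p,d)-2QCd\big)_+^2\le3Q\,(\mu\times\mu)(\Delta(H)). \tag{19}
$$

*Averaging.* Integrate (19) against $\mathrm dH/H$ over $H\ge Qh_0$. Since $p>Q$, the variable $H/p$ covers $[h_0,\infty)$. The left-hand side is therefore at least $|\mathcal P_Q|$ times the integral in (11).

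For the right-hand side, fix $(s,t)$ and let $r=|s-t|$. Membership in some $\Delta(H)$ requires $r>Qh_0-d\ge7d$ and $j\le(r+d)/(Qh_0)$. For each $j$, the corresponding values of $H$ have $\mathrm dH/H$-measure at most

$$
\ln\frac{r+d}{r-d}\le\frac{2d}{r-d}.
$$

Their total measure is thus at most

$$
\frac{2d}{Qh_0}\cdot\frac{r+d}{r-d}\le\frac{8d}{3Qh_0}.
$$

By Tonelli's theorem, the right-hand side of (19) integrates to at most $8B^2d/h_0$. This proves (11). ∎

### 8.4 Proof of Lemma 6.2

By Tonelli's theorem,

$$
G(\Phi)=\int_0^\infty\frac1{2\sqrt x}\int_{\Phi(x)}^\infty z^{-3/2}\,\mathrm dz\,\mathrm dx=\int_0^\infty\frac{\sqrt{\Psi(z)}}{z^{3/2}}\,\mathrm dz=\int_{\mathbb R}\sqrt{\mathrm e^{-s}\Psi(\mathrm e^s)}\,\mathrm ds .
$$

Moreover, $\mathrm e^{-s}\Psi(\mathrm e^s)=\int_{-\infty}^s\mathrm e^{t-s}\psi(t)\,\mathrm dt$. For $s\in[s_j,s_{j+1}]$, this implies

$$
\mathrm e^{-2h}b_j\le\mathrm e^{-s}\Psi(\mathrm e^s)\le\sum_{i\ge0}\mathrm e^{(1-i)h}\,b_{j+1-i}.
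$$

Take square roots, use their subadditivity on the right, integrate over $[s_j,s_{j+1}]$, and sum over $j$. The claim follows with $K_h=h\,\mathrm e^{h/2}/(1-\mathrm e^{-h/2})$. ∎
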